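# Ratio and difference of $l_1$ and $l_2$ norms and nearly sparsest representation of stable data in arbitrary dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio and the difference of $l_1$ and $l_2$ norms are used to find sparse nonnegative representations in coherent dictionaries, where algorithms reach only local minimizers. We bound how far these can be from the sparsest, with no condition on the angles between the $n$ columns. The assumption is that the data are *stably $s$-sparse*: every representable vector within distance $\delta$ of the data can be approximated within $\delta/2$ by $s$ columns. Suppose the noise is at most $\delta$, the $l_1$ norm of the signal is known up to a constant factor, and the penalty weight is suitably chosen. Then every local minimizer of the ratio model has data error $O(\delta)$ and squared ratio $O(s\log(en/s))$. A related bound holds for the difference. After a data dependent rescaling and the addition of linear and box constraints, the bound holds for the number of nonzero entries of every local minimizer of either penalty. This gives a polynomial time algorithm, in real arithmetic, whose output has at most $O(\log(en/s))$ times the stable sparsity in every dictionary. The logarithmic factor cannot be improved.

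**AMS subject classifications:** 94A12, 90C26, 41A46, 68W25.

**Keywords and phrases:** $l_1$ and $l_2$ norms, coherent dictionary, local minimizer, stable sparsity, instance optimality.

## 1. Introduction

The penalties $R(x)=\|x\|_1/\|x\|_2$ and $R(x)=\|x\|_1-\|x\|_2$ are intended for dictionaries that are too coherent for $l_1$ minimization or non-negative least squares (NNLS). They are used in the model

$$\min_{x\in X}\ \frac12\|Ax-b\|^2+\gamma R(x),\qquad X=\{x\ge 0:\ r\le\|x\|_1\le r'\}. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ has nonzero columns $a_i$, $\gamma>0$, $0<r\le r'\le\infty$, and $\|\cdot\|$ is the $l_2$ norm. The case $r'=\infty$ is the computational model of Yin, Esser and Xin [21]. If $r'=r$, then $X$ is a simplex and an $l_1$ penalty has no effect. Writing $\|x\|_1=\langle\mathbf 1,x\rangle$, we have $\gamma\nabla R(x)=\mu\mathbf 1-\lambda x$, where

$$(\mu,\lambda)=\Big(\frac{\gamma}{\|x\|},\frac{\gamma\|x\|_1}{\|x\|^3}\Big)\ \text{ for the ratio},\qquad (\mu,\lambda)=\Big(\gamma,\frac{\gamma}{\|x\|}\Big)\ \text{ for the difference}. \tag{1.2}$$

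It is shown in [21] that the minimizers of either penalty on $\{x\ge0:Ax=b\}$ are vertices. The sparsest solution is recovered if the entries of every other vertex are sufficiently uniform (for the ratio) or sufficiently large (for the difference). The experiments there produce solutions that are sparse but not always the sparsest. This raises the question of how far from the sparsest a computed solution can be in a general coherent dictionary.

Later recovery guarantees rest on restricted isometry or null space conditions [17, 20, 22, 23]. The guarantees in [13] for all local minimizers of separable penalties rest on restricted strong convexity. Such conditions fail as soon as a column is repeated. Without them, qualitative facts are known: local minimizers of the difference use linearly independent columns [22], and concave penalties yield finitely supported local minimizers in infinite dictionaries [15].

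Some assumption is unavoidable. Under a standard complexity hypothesis, no polynomial time algorithm approximates the least sparsity within a factor $2^{\log^{1-\alpha}n}$ for any fixed $\alpha>0$. This remains so when a 0/1 solution exists and a large residual is allowed [8]; see also [7]. The approximation factors in [2, 14] grow with a condition number of the dictionary. The factor in [4], for nonnegative dictionaries and $l_1$ error, grows polynomially with the inverse of the relative accuracy.

We compare a solution with the *stable sparsity* $s$ of the noiseless data $b_0$, which is the number of columns needed to approximate the representable vectors near $b_0$. Restricting a hard problem to its stable instances is in the spirit of [5]. The closest earlier results concern the whole convex hull of the dictionary. Siegel and Xu [19] and Li and Siegel [12] bound the error of greedy approximation by the entropy of the hull. Zhang [24] relates the widths of the dictionary to the minimax risk over the hull. Those bounds are governed by the hardest vector in the hull. Ours depend only on a neighborhood of the given vector.

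The paper proceeds as follows. In section 2, we define stable sparsity and estimate it in examples, including super-resolution with no separation condition. In section 3, we prove that *every* nonnegative representation of stable data is concentrated near a subspace of dimension $O(s\log(en/s))$. We deduce bounds on the effective sparsity
$$\mathrm{eff}(x)=\|x\|_1^2/\|x\|^2$$
of every local minimizer of (1.1), and on the support of every local minimizer of a rescaled model. In section 4, we give a finite algorithm that prunes any NNLS solution to a nearly sparsest one, in the sense of stable sparsity. Section 5 discusses the scope of the results.

Throughout, $C$ denotes absolute constants, $S(x)$ is the support of $x$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

## 2. Examples of stable sparsity in coherent dictionaries

Let $K=\{Ax:x\in X\}$ be the convex set of representable data.

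**Definition 2.1.** *For $b_0\in K$ and $\delta>0$, the **stable sparsity** $s(b_0,\delta)$ is the least integer $s\ge1$ such that every $b'\in K$ with $\|b'-b_0\|\le\delta$ lies within $\delta/2$ of the span of some $s$ columns of $A$.*

The columns may depend on $b'$. They may be arbitrarily ill conditioned, and their coefficients may have any sign and size.

In the examples $r=r'=1$. We use Maurey's lemma [16]: a nonnegative combination, with total weight $t$, of vectors of norm at most one lies within $t/\sqrt j$ of a combination of $j$ of them.

**Example 1:** Let $a_i=e_{n+1}+\eta e_i\in\mathbb R^{n+1}$, and let $b=b_0$ be the mean of the columns. The only least squares solution in $X$ is the uniform vector, with $\|x\|_0=\mathrm{eff}(x)=n$. However, $K$ has diameter at most $\sqrt2\eta$, so $s(b_0,\delta)=1$ for $\delta\ge3\eta$. Thus stability does not make the NNLS solution sparse.

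**Example 2:** Let the columns have unit norm, and let $b_0=Ax_0$ with $x_0\in X$ and $\|x_0\|_0=k$. Suppose that
$$\sum_{i\notin S(x_0)}y_i\le M\sqrt k\,\|A(y-x_0)\|\qquad\text{for all }y\in X.$$
The usual restricted isometry condition implies this with $M=O(1)$, through the robust null space property [9, Theorem 6.13]. Maurey's lemma gives $s(b_0,\delta)\le k+\lceil4M^2k\rceil$ for every $\delta$. Appending copies or convex combinations of columns leaves $K$ unchanged. The bound therefore survives, although restricted isometry does not.

**Example 3:** Let $f\ge1$ be an integer, and let the columns be
$$a(t)=(2f+1)^{-1/2}\big(1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots,\sqrt2\cos2\pi ft,\sqrt2\sin2\pi ft\big),$$
where $t$ ranges over any finite subset of $\mathbb R/\mathbb Z$. Let $x_0\in X$ have $k$ nonzero entries at arbitrary locations $t_j$. We claim that
$$s(Ax_0,\delta)\le Ck\log(2+1/\delta).$$

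Put $\psi(t)=(f+1)^{-1/2}(e^{2\pi ijt})_{j=0}^f$, and let $q(t)$ be the squared norm of its projection onto the span of the $\psi(t_j)$. Then $q$ is a trigonometric polynomial of degree at most $f$, with $0\le q\le1$, $q(t_j)=1$ and $\int q\le k/(f+1)$. Hence $q(t)=\langle p,a(t)\rangle$ with $\|p\|^2=(2f+1)\int q^2\le2k$. If $y\in X$ and $\|A(y-x_0)\|\le\delta$, then
$$\sum_ty_t(1-q(t))=\langle p,A(x_0-y)\rangle\le\sqrt{2k}\,\delta.$$
By Maurey's lemma, the part of $y$ on $\{q<1/2\}$ can be replaced by $128k$ columns with error $\delta/4$.

Bernstein's inequality gives $|q'|\le2\pi f$, so $q\ge1/4$ within distance $1/(8\pi f)$ of $\{q\ge1/2\}$. By the bound on $\int q$, the latter set is covered by at most $16\pi k$ arcs of radius $1/(4\pi f)$. By Taylor's formula, the columns on these arcs lie within $2^{-L}$ of a subspace $V$ of dimension at most $16\pi kL$. Carathéodory's theorem replaces this part of $y$ by $\dim V+1$ columns with the same total weight and the same projection onto $V$. The error is at most $2^{1-L}$, and choosing $2^{1-L}\le\delta/4$ proves the claim.

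**Example 4:** Let $m=kN$, and split the coordinates of $\mathbb R^m$ into $k$ blocks of size $N$. On the unit sphere of each block choose a $1/2$-net with at most $5^N$ points. Put $b=b_0=\mathbf 1/m$ and $\eta=1/(4\sqrt m)$. Take as columns
$$e_1,\dots,e_m,\qquad e_1+\eta b_0,\qquad e_1+\eta v\quad(v\text{ a net point}).$$
Any $Y\in\mathbb R^m$ is within $\|Y\|/2$ of the span of $k$ net points. So $s=s(b_0,\delta)\le k+2$ for all $\delta$, and $s\log(en/s)\le Cm$.

Let $x_0$ be uniform on the first $m$ columns. At $x_0$, the objective of (1.1) has positive derivative in every feasible direction that leaves the support. Along the face containing $x_0$, its gradient vanishes and its Hessian is at least $(1-\lambda)I$. For small $\gamma$, $x_0$ is therefore a strict local minimizer for either penalty, and $\mathrm{eff}(x_0)=m$.

Moreover, every $y\in X$ satisfies $\|Ay-b_0\|\ge\sqrt{(m-1-\|y\|_0)_+}/m-\eta$. So $\|Ay-b_0\|\le\eta$ forces $\|y\|_0\ge3m/4-1$.

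These examples show that stable sparsity can stay close to ordinary sparsity at any coherence. Since $N$ is arbitrary, Example 4 shows that the order $s\log(en/s)$ cannot be lowered, either for local minimizers or for any method that returns a vector in $X$.

## 3. Near-optimality theory

### 3.1. Representations of stable data

Stability enters the proofs through the following quantity.

**Definition 3.1.** *The **local dimension** $D(b_0,\delta)$ is the least $D\ge1$ for which there is a nonempty set $P=-P$ of at most $e^D$ unit vectors such that*
$$\|Y\|\le\delta+3f_P(Y)\quad\text{for all }Y\in K-b_0,\qquad\text{where } f_P(Y):=\max_{p\in P}\langle p,Y\rangle. \tag{3.1}$$

It is nonincreasing in $\delta$.

**Lemma 3.1.** *If $s=s(b_0,\delta)$, then $D(b_0,\delta)\le4s\log(en/s)$. If $\{b'\in K:\|b'-b_0\|\le\delta\}$ is covered by $N$ balls of radius $\delta/2$, then $D(b_0,\delta)\le1+\log N$.*

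*Proof.* Since $K-b_0$ is convex and contains $0$, it suffices to ensure $f_P(Y)\ge\delta/3$ whenever $Y\in K-b_0$ and $\|Y\|=\delta$. Such a $Y$ is within $\delta/2$ of a subspace $W$ spanned by $b_0$ and $s$ columns, so $\|\Pi_WY\|\ge\sqrt3\delta/2$. The unit sphere of $W$ has a $1$-net of size at most $3^{s+1}$, and one of its points satisfies $\langle p,Y\rangle\ge\|\Pi_WY\|/2\ge\delta/3$. Let $P$ consist of all these nets and their negatives. Then
$$|P|\le2\cdot3^{s+1}\binom ns\le(en/s)^{4s}.$$
For the second claim, take for $W$ the lines spanned by $c-b_0$, where $c$ is a center of the cover. $\square$

The main theorem of this subsection bounds a weighted $l_1$ norm of *any* representation of the data.

**Theorem 3.1.** *Let $b_0\in K$, $\delta>0$ and $D=D(b_0,\delta)$. For every $x\in X$ with $\|Ax-b_0\|\le\delta$, there is a subspace $V\subseteq\mathbb R^m$ such that*
$$\dim V\le CD,\qquad\sum_ix_i\,\mathrm{dist}(a_i,V)\le C\delta\sqrt D.$$

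We need three lemmas. The first is a quantitative form of the vertex argument in [21, Theorem 3.1]. Dimension counts of this type are common in discrepancy theory [3, 10].

**Lemma 3.2.** *Let $\lambda>0$, and let $c_i$, $i\in J$, be vectors with $\|c_i\|^2\le\lambda/2$. Suppose $\|\sum_ih_ic_i\|^2\ge\lambda\|h\|^2$ for all $h$ in a subspace of $\mathbb R^J$ of codimension at most $q$. Then $|J|\le2q$.*

*Proof.* The trace of the Gram matrix is at least $\lambda(|J|-q)$ and at most $\lambda|J|/2$. $\square$

Next we normalize the columns by a regularized version of Lewis's change of density [11], whose use for sparsification goes back to work such as [6]. Fix $x\in X$ and $\varepsilon>0$. For invertible $T\in\mathbb R^{m\times m}$, put
$$\ell(T)=\sum_ix_i\|Ta_i\|,\qquad\varphi(T)=\frac{\ell(T)^2}{2\varepsilon^2}+\frac12\|T\|_F^2-\log|\det T|. \tag{3.2}$$
On symmetric positive definite matrices, $\varphi$ is $1$-strongly convex and tends to infinity at the boundary and at infinity. Let $T$ be its unique minimizer there. For $i\in S=S(x)$, define
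$$\kappa=\kappa(x,\varepsilon)=\frac{\ell(T)^2}{\varepsilon^2},\qquad\sigma=\frac{\varepsilon}{\sqrt\kappa},\qquad w_i=\frac{x_i\|Ta_i\|}{\sigma},\qquad u_i=\frac{Ta_i}{\|Ta_i\|}.$$
Let $V$ be the span of the eigenvectors of $T$ with eigenvalue less than $1/2$.

**Lemma 3.3.** *We have*
$$\sum_{i\in S}w_iu_iu_i^{\top}=I-T^2. \tag{3.3}$$
*Consequently $\|T\|\le1$, $0<w_i\le1$, $\sum_iw_i=\mathrm{tr}(I-T^2)=\kappa$, and $\dim V\le4\kappa/3$. Also $\mathrm{dist}(a,V)\le2\|Ta\|$ for all $a$. Finally, $\varepsilon^2\kappa(x,\varepsilon)$ is nondecreasing in $\varepsilon$.*

*Proof.* We have $\varphi(QT)=\varphi(T)$ for orthogonal $Q$. By the polar decomposition, $T$ minimizes $\varphi$ over all invertible matrices. Differentiate $\varphi((I+tE)T)$ at $t=0$ and use $\ell(T)/\varepsilon^2=1/\sigma$. This gives
$$\sum_iw_i\langle u_i,Eu_i\rangle+\mathrm{tr}(ET^2)-\mathrm{tr}\,E=0\qquad\text{for all }E,$$
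which is (3.3). The stated consequences follow from $0\preceq I-T^2\preceq I$ and $\sum_iw_i=\ell(T)/\sigma=\kappa$. The distance bound follows from the definition of $V$.

If $T'$ is the minimizer for $\varepsilon'>\varepsilon$, adding the two minimality inequalities gives $(\varepsilon^{-2}-\varepsilon'^{-2})(\ell(T)^2-\ell(T')^2)\le0$. This proves the last claim. $\square$

The third lemma is the main step. When $\kappa$ is large, we construct a feasible perturbation of the data that is long but nearly orthogonal to all of $P$, in conflict with (3.1).

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, for every $\varepsilon>0$,*
$$\kappa(x,\varepsilon)\le C\,(1+\delta^2/\varepsilon^2)\,D.$$

*Proof.* By the last claim of Lemma 3.3, it suffices to show that $\kappa\le CD$ when $\varepsilon\ge60000\,\delta$. Since $D\ge1$, we may assume $\kappa\ge20000$.

Let $P$ be as in Definition 3.1. The function $f_P$ is $1$-Lipschitz and $\|Ax-b_0\|\le\delta$, so
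$$\|A(y-x)\|\le5\delta+3f_P(A(y-x))\qquad\text{for all }y\in X. \tag{3.4}$$
Put $\tau_i=x_i/w_i$ and $v_i=T^{-1}u_i$. Then $\tau_ia_i=\sigma v_i$ and $\mathrm{dist}(v_i,V)\le2$. For $z\in\mathbb R^S$, write
$$Y(z)=\sum_i(z_i-w_i)v_i,\qquad E(z)=\sum_i(z_i-w_i)u_iu_i^\top.$$

*Step 1: an auxiliary penalized problem.* We smooth $f_P$ by an exponential potential, as in [10]:
$$\Phi(Y)=\frac\kappa D\log\Big(\frac1{|P|}\sum_{p\in P}e^{\sqrt D\langle p,Y\rangle}\Big).$$
Then $\Phi(0)=0$, and $\Phi\ge0$ because $P=-P$. Also $\Phi(Y)\ge\kappa(f_P(Y)/\sqrt D-1)$. The Hessian of $\Phi$ is $\kappa$ times the covariance of a distribution on $P$, so it is positive semidefinite with trace at most $\kappa$.

Let $z$ minimize
$$\Phi(Y(z))+\tfrac12\|E(z)\|_F^2-5\|z\|^2$$
over the compact set $\{z\in[0,1]^S:\ \sum_iz_i=\kappa,\ \sum_i\tau_iz_i=\|x\|_1\}$. The point $w$ is feasible and has negative objective value. Since $\|z\|^2\le\kappa$, we get $\Phi(Y(z))+\frac12\|E(z)\|_F^2\le5\kappa$. Therefore
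$$f_P(Y(z))\le6\sqrt D,\qquad\|E(z)\|_F^2\le10\kappa. \tag{3.5}$$

*Step 2: $z$ is sparse.* Let $J=\{i:0<z_i<1\}$. Let $V'$ be spanned by the eigenvectors of $H=\nabla^2\Phi(Y(z))$ with eigenvalue greater than $1$, so that $\dim V'\le\kappa$. Consider the vectors $h\in\mathbb R^J$ with
$$\sum_ih_i=\sum_i\tau_ih_i=0,\qquad Y_h:=\sum_ih_iv_i\ \perp\ V+V'.$$
They form a subspace of codimension at most $2+7\kappa/3$. For such $h$, the point $z+th$ is feasible for small $|t|$. The second order condition gives
$$10\|h\|^2\le\langle Y_h,HY_h\rangle+\Big\|\sum_ih_iu_iu_i^\top\Big\|_F^2\le\Big\|\sum_ih_i\Pi_{V^\perp}v_i\Big\|^2+\Big\|\sum_ih_iu_iu_i^\top\Big\|_F^2.$$
Apply Lemma 3.2 to $c_i=(\Pi_{V^\perp}v_i,\,u_iu_i^\top)$, which have squared norm at most $5$. It gives $|J|\le4+14\kappa/3$. At most $\kappa$ entries of $z$ equal $1$, so $\|z\|_0\le6\kappa$.

*Step 3: $z$ can move in many directions.* Let $G=\sum_iz_i^2u_iu_i^\top$. Then $0\preceq G\preceq E(z)+I-T^2$ and $\|I-T^2\|_F^2\le\kappa$, so (3.5) gives $\|G\|_F^2\le18\kappa$.

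By Step 2, $G$ has rank at most $6\kappa$, and $\mathrm{tr}\,G=\|z\|^2\ge\kappa^2/\|z\|_0\ge\kappa/6$. The eigenvalues below $1/72$ sum to at most $\kappa/12$, so the others sum to at least $\kappa/12$. By the Cauchy–Schwarz inequality, there are at least $\kappa/2592$ of the latter.

Define $M\xi=\sum_iz_i\xi_iv_i$. Since $(TM)(TM)^\top=G$ and $\|T\|\le1$, we have $\|M\xi\|\ge\|\xi\|/9$ on a subspace of dimension at least $\kappa/2592$. Intersect it with $\{\xi:\sum_i\tau_iz_i\xi_i=0\}$. This gives a subspace $\Xi$ of dimension $d\ge\kappa/3000$.

*Step 4: a long move with small $f_P$.* Let $g$ be a standard Gaussian vector in $M\Xi$, and let $\xi\in\Xi$ solve $M\xi=g/18$. The linear map $g\mapsto\xi$ has norm at most $1/2$. So the variances $\nu_i$ of the $\xi_i$ satisfy $\nu_i\le1/4$ and $\sum_i\nu_i\le d/4$. We have
$$\Pr(|\xi_i|\le1)\ge1-\nu_i\ge e^{-2\nu_i},\qquad\Pr\big(|\langle p,g\rangle|\le2\sqrt D\big)\ge1-e^{-2D}.$$
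Šidák's inequality [18] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\Pr\big(\|\xi\|_\infty\le1,\ f_P(g)\le2\sqrt D\big)\ge e^{-d/2}(1-e^{-D})\ge\tfrac12e^{-d/2}.$$
The Chernoff bound for the chi-square distribution gives
$$\Pr(\|g\|\le\sqrt d/6)\le(\sqrt e/6)^d<\tfrac12e^{-d/2}.$$
We can therefore fix $g$ with $\|\xi\|_\infty\le1$, $f_P(g)\le2\sqrt D$ and $\|g\|>\sqrt d/6$.

Set $y_i^\pm=\tau_iz_i(1\pm\xi_i)$ on $S$, and $y_i^\pm=0$ elsewhere. Both vectors are nonnegative and have $l_1$ norm $\|x\|_1$, so they lie in $X$. Moreover,
$$A(y^\pm-x)=\sigma\,\big(Y(z)\pm g/18\big).$$
For both signs, $f_P(Y(z)\pm g/18)\le7\sqrt D$. For at least one sign, $\|Y(z)\pm g/18\|\ge\|g\|/18\ge\sqrt\kappa/6000$. Dividing (3.4) by $\sigma=\varepsilon/\sqrt\kappa$ yields
$$\frac{\sqrt\kappa}{6000}\le\frac{5\delta}{\varepsilon}\sqrt\kappa+21\sqrt D\le\frac{\sqrt\kappa}{12000}+21\sqrt D.$$
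Thus $\kappa\le CD$. $\square$

*Proof of Theorem 3.1.* Take $\varepsilon=\delta$. Lemma 3.3 gives $\dim V\le4\kappa/3$ and $\sum_ix_i\,\mathrm{dist}(a_i,V)\le2\ell(T)=2\delta\sqrt\kappa$. Lemma 3.4 gives $\kappa\le CD$. $\square$

### 3.2. Local minimizers of $l_1/l_2$ and $l_1-l_2$

**Theorem 3.2.** *Let $x$ be any local minimizer of (1.1), with either penalty, and let $\mu,\lambda$ be given by (1.2). Let $x_0\in X$ and $b_0=Ax_0$, and let $\eta>0$ satisfy*
$$\eta^2\ge\|b-b_0\|^2+2\lambda\|x\|^2+2\mu\,(\|x_0\|_1-\|x\|_1)_+.$$
*Then:*

1. *all but at most two eigenvalues of the Gram matrix of $\{a_i:i\in S(x)\}$ are at least $\lambda$;*
2. *$\|Ax-b_0\|\le\eta$;*
3. *$\displaystyle\mathrm{eff}(x)\le C\,\frac{\eta^2}{\lambda\|x\|^2}\,D(b_0,\eta)$.*

*Proof.* Let $h$ be supported on $S(x)$ and orthogonal to $\mathbf 1$ and $x$. For small $|t|$, the point $x+th$ is feasible, has the same $l_1$ norm as $x$, and has squared $l_2$ norm $\|x\|^2+t^2\|h\|^2$. For either penalty, the second order condition reads
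$$\|Ah\|^2\ge\lambda\|h\|^2. \tag{3.6}$$
This proves the first claim.

Put $Y=Ax-b_0$. The first order condition in the direction $x_0-x$ gives
$$\|Y\|^2\le\langle b-b_0,Y\rangle+\mu(\|x_0\|_1-\|x\|_1)+\lambda\|x\|^2-\lambda\langle x,x_0\rangle.$$
Since $\langle x,x_0\rangle\ge0$ and $2\langle b-b_0,Y\rangle\le\|b-b_0\|^2+\|Y\|^2$, the second claim follows.

Now take $V$ from Theorem 3.1 with $\delta=\eta$, and put $D=D(b_0,\eta)$. Let
$$J=\{i\in S(x):\mathrm{dist}(a_i,V)^2\le\lambda/2\}.$$
Apply (3.6) to the $h\in\mathbb R^J$ that are orthogonal to $\mathbf 1$ and $x$ and satisfy $\Pi_VAh=0$. Lemma 3.2, with $c_i=\Pi_{V^\perp}a_i$, gives $|J|\le2(\dim V+2)\le CD$. Therefore
$$\|x\|_1\le\sqrt{|J|}\,\|x\|+\sqrt{\frac2\lambda}\sum_ix_i\,\mathrm{dist}(a_i,V)\le C\sqrt D\Big(\|x\|+\frac\eta{\sqrt\lambda}\Big).$$
Since $\eta^2\ge\lambda\|x\|^2$, this proves the third claim. $\square$

For exact data with $\|x_0\|_1=r$, we may take $\eta^2=2\lambda\|x\|^2$. Every local minimizer of either penalty then fits the data within $\eta$ and has $\mathrm{eff}(x)\le Cs\log(en/s)$, where $s$ is the stable sparsity at the same scale $\eta$. The scale can also be fixed in advance.

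**Corollary 3.1.** *Let $x_0\in X$, $b_0=Ax_0$, $\delta>0$ and $\|b-b_0\|\le\delta$. Let $k\ge D(b_0,\delta)$, for instance $k=4s\log(en/s)$ with $s=s(b_0,\delta)$.*

*(a) For the ratio, take $\gamma=\delta^2/\sqrt k$ and put $\theta=\|x_0\|_1/r$. Every local minimizer satisfies*
$$\mathrm{eff}(x)\le C\theta k,\qquad\|Ax-b_0\|\le C\theta^{3/4}\delta.$$

*(b) For the difference, suppose $r'=r$ and take $\gamma=\delta^2\sqrt k/r$. Every local minimizer satisfies*
$$\mathrm{eff}(x)\le Ck,\qquad\|Ax-b_0\|^2\le\delta^2\big(1+2\sqrt{k/\mathrm{eff}(x)}\big).$$

*Proof.* (a) Here $\lambda\|x\|^2=\mu\|x\|_1=\delta^2\sqrt{\mathrm{eff}(x)/k}$, so we may take $\eta^2=\delta^2+2\theta\lambda\|x\|^2$. Then $D(b_0,\eta)\le k$. If $\mathrm{eff}(x)\ge k$, then $\eta^2\le3\theta\lambda\|x\|^2$, and Theorem 3.2 gives $\mathrm{eff}(x)\le C\theta k$. This bound is trivial if $\mathrm{eff}(x)<k$. Substituting it into $\eta$ gives the error bound.

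(b) Here $\lambda\|x\|^2=\delta^2\sqrt{k/\mathrm{eff}(x)}$. Take $\eta^2=\delta^2+2\lambda\|x\|^2$. If $\mathrm{eff}(x)\ge k$, then $\eta^2\le3\delta^2$, and Theorem 3.2 gives $\mathrm{eff}(x)\le C\sqrt{k\,\mathrm{eff}(x)}$. $\square$

Let $U$ be the uniformity of $x$, that is, its smallest nonzero entry divided by its largest. By [21, Lemma 3.3], $\|x\|_0\le\frac{(1+U)^2}{4U}\,\mathrm{eff}(x)$. So a bound on the support needs uniformity only of the computed solution.

Without uniformity, the support in (1.1) can be large. Take $A=I$, $r=r'=1$, $\gamma\le1/100$, and
$$x=(1-\gamma)e_1+\gamma\mathbf 1/n,\qquad b=(1-\lambda)x+\lambda\mathbf 1/n.$$
The gradient at $x$ is parallel to $\mathbf 1$ and $\lambda\le2\gamma<1$, so $x$ is a local minimizer with full support. Yet every point of $K$ within $\sqrt\gamma$ of $b$ has weight at most $2\sqrt\gamma$ off the first coordinate. Hence $s(b,\sqrt\gamma)\le17$ by Maurey's lemma. Rescaling removes this obstruction.

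### 3.3. Local minimizers of the rescaled model

Let $x\in X$ and $\varepsilon>0$. Suppose that a subspace $V$ and a number $k\ge1$ satisfy
$$\dim V\le k,\qquad\sum_ix_id_i\le\varepsilon\sqrt k,\qquad\text{where } d_i=\mathrm{dist}(a_i,V). \tag{3.7}$$
From now on, for $i\in S=S(x)$, we set
$$\sigma=\frac\varepsilon{\sqrt k},\qquad w_i=\min\Big\{1,\ \frac{x_id_i}\sigma+\frac{x_i}{\|x\|_1}\Big\},\qquad\tau_i=\frac{x_i}{w_i},\qquad\omega=\sum_iw_i. \tag{3.8}$$
Then $1\le\omega\le k+1$, and $\tau_id_i\le\sigma$ whenever $w_i<1$. Let $B$ have columns $\tau_ia_i$, so that $Bw=Ax$. The rescaled model is
$$\min_{z\in Z}\ \frac12\|Bz-Ax\|^2+2\sigma^2\sqrt\omega\,R(z),\qquad Z=\Big\{z\in[0,1]^S:\sum_iz_i=\omega,\ \sum_i\tau_iz_i=\|x\|_1\Big\}. \tag{3.9}$$
Each $z\in Z$ defines a vector $y\in X$, supported in $S$, by $y_i=\tau_iz_i$. It satisfies $Ay=Bz$.

**Theorem 3.3.** *Assume (3.7). For either penalty, every local minimizer of (3.9) satisfies*
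$$\|y\|_0\le12k,\qquad\|Ay-Ax\|\le4\varepsilon.$$
*In particular, let $b_0\in K$, $\|Ax-b_0\|\le\delta$ and $s=s(b_0,\delta)$. With $\varepsilon=\delta/8$, one can choose $V$ and $k$ so that every local minimizer satisfies*
$$\|Ay-Ax\|\le\delta/2,\qquad\|y\|_0\le CD(b_0,\delta)\le Cs\log(en/s).$$

*Proof.* On $Z$ we have $\|z\|^2\le\|z\|_1=\omega$. So for both penalties, the number $\lambda$ of (1.2), taken at $z$ with $\gamma=2\sigma^2\sqrt\omega$, is at least $2\sigma^2$. Let
$$J(z)=\{i:\ 0<z_i<1,\ w_i<1\}.$$
As in (3.6), $\|Bh\|^2\ge2\sigma^2\|h\|^2$ for all $h\in\mathbb R^{J(z)}$ orthogonal to $\mathbf 1$, $\tau$ and $z$. Impose also $\Pi_VBh=0$. Lemma 3.2, with $c_i=\tau_i\Pi_{V^\perp}a_i$, gives $|J(z)|\le2(k+3)$. At most $\omega$ indices have $z_i=1$, and at most $\omega$ have $w_i=1$. Hence $\|z\|_0\le4k+8\le12k$.

The first order condition in the direction $w-z$ gives
$$\|B(z-w)\|^2\le\lambda\langle z,z-w\rangle\le\lambda\|z\|^2.$$
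For the difference, the right side is $\gamma\|z\|\le2\sigma^2\omega\le4\varepsilon^2$. For the ratio, it is $\gamma\|z\|_1/\|z\|\le2\sigma^2\sqrt{2k}\sqrt{12k}\le10\varepsilon^2$.

Finally, by Theorem 3.1, condition (3.7) holds with $\varepsilon=\delta/8$ and $k=CD(b_0,\delta)$. Lemma 3.1 completes the proof. $\square$

Thus every nonnegative representation of stable data contains, within its own support, an approximate representation of nearly optimal size with the same $l_1$ norm.

## 4. Numerical approach

On $Z$, both penalties are decreasing functions of $\|z\|$. For computation we use another such function, which makes the objective quadratic:
$$Q(z)=\|B(z-w)\|^2-2\sigma^2\|z\|^2.$$
Along a direction of negative curvature, one can then move to the boundary without increasing $Q$, as in pipage rounding [1].

**Algorithm 1.** Pruning an NNLS solution.

Given $A$, $b$, $X$ and a tolerance $\varepsilon>0$:

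1. Compute a minimizer $x$ of $\|Ax-b\|$ over $X$. Put $L=\sum_ix_i\|a_i\|$ and $\alpha=\min\{1/5,\varepsilon/L\}$.
2. Compute a symmetric positive definite $\hat T$ that minimizes (3.2) to within $\alpha^2/2$. Let $V$ be spanned by its eigenvectors with eigenvalue less than $1/2$.
3. Put $d_i=\mathrm{dist}(a_i,V)$ and $k=\max\{1,\ \dim V,\ (\sum_ix_id_i/\varepsilon)^2\}$. Form (3.8) and set $z=w$.
4. `while` $|J(z)|>2(k+2)$:
   - Find a unit vector $h\in\mathbb R^{J(z)}$ minimizing $\|Bh\|$ subject to $h\perp\mathbf 1$, $h\perp\tau$ and $\Pi_VBh=0$.
   - Replace $z$ by the endpoint of the segment $Z\cap(z+\mathbb Rh)$ with the smaller value of $Q$.
5. Return $y$ with $y_i=\tau_iz_i$ on $S(x)$ and $y_i=0$ elsewhere.

The algorithm needs neither the stable sparsity nor the radius at which it is measured.

**Theorem 4.1.** *For every $A$ with nonzero columns, every $b$ and every $\varepsilon>0$, Algorithm 1 stops after at most $n$ passes through its loop and returns $y\in X$. For every $b_0\in K$ and every $\delta>0$ with $\delta\ge\|b-b_0\|$,*
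$$\|Ay-b_0\|\le\|b-b_0\|+2\varepsilon,\qquad\|y\|_0\le C\,(1+\delta^2/\varepsilon^2)\,D(b_0,\delta).$$
*In particular, if $b\in K$, $\varepsilon=\delta/4$ and $s=s(b,\delta)$, then*
$$\|Ay-b\|\le\delta/2,\qquad\|y\|_0\le Cs\log(en/s).$$

*Proof.* Since $Ax$ is the projection of $b$ onto the closed convex set $K$, we have $\|Ax-b_0\|\le\|b-b_0\|\le\delta$.

Let $T$ and $\kappa$ be as in Lemma 3.3. Strong convexity gives $\|\hat T-T\|_F\le\alpha$. So $T$ has at least $\dim V$ eigenvalues below $0.7$, and $\mathrm{tr}(I-T^2)=\kappa$ gives $\dim V\le2\kappa$. Also
$$\sum_ix_id_i\le2\ell(\hat T)\le2(\ell(T)+\alpha L)\le2\varepsilon(\sqrt\kappa+1).$$
Thus (3.7) holds with $k\le8\kappa+8$.

If $|J(z)|>2(k+2)$, Lemma 3.2 shows that the chosen $h$ has $\|Bh\|^2<2\sigma^2$. So $Q$ is concave on the segment, and the step does not increase it. Each step sends a coordinate in $J(z)$ to $0$ or $1$, where it stays. Hence there are at most $n$ steps.

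At termination, $\|z\|_0\le2(k+2)+2\omega\le10k$. From $Q(z)\le Q(w)\le0$ we get
$$\|Ay-Ax\|^2\le2\sigma^2\|z\|^2\le2\sigma^2\omega\le4\varepsilon^2.$$
The bound on $\|y\|_0$ follows from Lemma 3.4, and the last claim from Lemma 3.1. $\square$

The algorithm runs in polynomial time in real arithmetic, with square roots and symmetric eigenvalue problems counted at their usual polynomial cost. Step 1 is a convex quadratic program, and each pass of the loop is an eigenvalue problem.

For Step 2, let $e$ be a unit eigenvector of $T$ with eigenvalue $t$. By (3.3) and $1/\sigma=\ell(T)/\varepsilon^2\le L/\varepsilon^2$, in the notation of Lemma 3.3,
$$1-t^2\le\sum_iw_i|\langle u_i,e\rangle|\le tL^2/\varepsilon^2.$$
Hence $\min\{1/2,\ \varepsilon^2/(2L^2)\}\,I\preceq T\preceq I$. On this set, the ellipsoid method reaches the required accuracy in a number of operations polynomial in $m$, $n$ and $\log(2+L/\varepsilon)$.

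Signed coefficients are covered as well. Applying Theorem 4.1 to $[A,-A]$ with $r'=r$ gives the same guarantee for $K=\{Ax:\|x\|_1\le r\}$.

## 5. Discussion and conclusion

For stably sparse data, coherence alone does not create local minimizers of large effective sparsity in the suitably tuned models of Corollary 3.1. After rescaling, the same is true of the support size. The mechanism has two parts. Stability forces every nonnegative representation to concentrate near a low dimensional subspace. The negative curvature of the penalty then allows only a few active columns near that subspace. The loss relative to stable sparsity is one logarithm, which Example 4 shows to be necessary.

The results have three limitations.

- The comparison is with stable sparsity, which can be much larger than the sparsity of $b_0$ alone. By [8], a polynomial time guarantee of this form relative to the latter should not be expected.
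- The theorems concern representation of the data. They do not identify the coefficients, which need not be unique in a coherent dictionary.
- The absolute constants from Lemma 3.4 are very large, and we have not tested Algorithm 1 numerically.

We leave open whether a polynomial time method can improve the logarithm when the approximants in Definition 2.1 are required to have coefficient vectors in $X$. It would also be of interest to let the dictionary vary, as in nonnegative matrix factorization.
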